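# LIPSCHITZ EXTENSION AND PRICE SYSTEMS UNDER PARTIAL INFORMATION

Claude

*Autonomous unpublished manuscript*

# A SHARP ERROR BOUND FOR POLYHEDRAL AND FINITE CONSTRAINTS

**Abstract.** Several decisions are taken, each on the basis of a prescribed subset of finitely many independent observations. Together they must lie almost surely in a fixed set $K$, which is a polyhedron or a finite set. Let $w$ be the largest number of pairwise incomparable intersections of the observed subsets. If these subsets contain no cycle, we prove that the $L^p$-distance ($1\le p<\infty$) from a decision rule $u$ to the admissible rules is at most
$$C\,\|\operatorname{dist}(u,K)\|_{wp}.$$
For bounded $K$ and uniformly Lipschitz costs, Lipschitz extension with constant $k$ therefore changes the optimal value by $O(k^{-1/(w-1)})$ if $w\ge2$, and is exact for large $k$ if $w=1$. For nonconvex costs with Lipschitz modulus in $L^{p/(p-1)}$, locally optimal rules in $L^{wp}$ have price systems in $L^{wp/(wp-1)}$. For nonatomic observations and $w\ge2$, none of these exponents can be improved, and in the presence of a cycle no exponent works for all $K$.

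## 0. INTRODUCTION

Consider the minimization of a nonconvex integral functional
$$I_f(u)=E\,f(\xi,u(\xi))$$
over those $u$ in a linear space $\mathcal X$ which satisfy $u(\xi)\in\Gamma(\xi)$ almost surely (a.s.). Hiriart-Urruty [14] proposed to drop the constraint and to replace $f$ by its Lipschitz extension
$$f_{\Gamma,k}(\xi,x)=\inf_{y\in\Gamma(\xi)}\{f(\xi,y)+k(\xi)|x-y|\}.$$
His aim was a nonconvex form of the theorem of Rockafellar and Wets [19], by which an optimal decision rule is supported by a *price system*, that is, an integrable multiplier for the information constraint.

The two problems are shown in [14] to be equivalent when $\mathcal X$ is decomposable. Spaces of decision rules are not decomposable in general, and the Remark after Theorem 2.1 of [14], which passes to arbitrary $\mathcal X$, needs further hypotheses. For instance, let $x\in[\xi,2]$ be chosen at cost $x$ before a uniform variable $\xi\in[0,1]$ is observed. The solution $x=1$ is a.s. interior to the constraint, so the only possible price is $1$, whereas a price system must have mean zero.

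In that example the trouble comes from the dependence of $\Gamma$ on $\xi$. We study an obstruction which is due to the information alone, and which is present when $\Gamma$ is a fixed set $K$. Decision $i$ sees a subset $S_i$ of a family of independent observations, and the $S_i$ need not be nested. The success of the extension method then depends on one question: *how far is a nearly admissible rule from an admissible one?*

We answer it for polyhedra and for finite sets. Let $w$ be the width of the family of all intersections of the $S_i$. If the $S_i$ contain no cycle, then
$$(0.1)\qquad \inf_{v\ \text{admissible}}\|u-v\|_p\le C\,\|\operatorname{dist}(u,K)\|_{wp}$$
(Theorem 2.1). For polyhedra this is Hoffman's inequality [15], with a loss of integrability that measures the departure from a filtration. For finite $K$ it says that a rule which fails with probability $\delta$ can be repaired on an event of probability $C\delta^{1/w}$.

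Section 1 contains the entropy estimate which produces the width, and Section 2 the proof of (0.1). In Section 3 we deduce the rate of convergence of the extension method and the existence of price systems for nonconvex costs, the latter also for a class of random nonconvex constraints. Section 4 shows that, for nonatomic observations, the exponents are optimal and the absence of cycles is necessary.

Integrable multipliers for convex problems are constructed in [19] and [17] for filtrations, in [8] for random fields on graphs, and in [9] for teams. We know of no earlier result giving their order of integrability in terms of the information pattern.

For finite $K$, (0.1) is a removal lemma with repair. Austin and Tao [2] prove qualitative statements of this kind for general partite hypergraphs. Alon [1] and Gishboliner and Shapira [11] determine the graphs and uniform hypergraphs for which the ordinary removal lemma is polynomial. Here each vertex has a prescribed role, values must be replaced rather than deleted, and the exponent is found exactly. The criterion is also different: a cycle of length four is polynomial in [1] and is not polynomial here.

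Several tools are borrowed. Gluing marginals along a tree goes back to Vorob'ev [21]. The passage between entropy and norm inequalities is that of [5]. The elimination in Section 2.3 is related to resolution on acyclic formulas [16]. The examples with a cycle adapt the constructions of Behrend [3] and of Ruzsa and Szemerédi [20], together with an observation of Gladkov, Kolesnikov and Zimin ([12], Remark 2.10).

## 1. INFORMATION PATTERNS AND GLUING OF DENSITIES

**1.1. Patterns.** Let $V$ be a nonempty finite set and let $\xi=(\xi_v)_{v\in V}$ be independent random vectors. For $S\subset V$, we write $\mathcal B_S$ for the completed $\sigma$-field generated by $\xi_S=(\xi_v)_{v\in S}$, and $E_S$ for the corresponding conditional expectation. The Euclidean norm is $|\cdot|$, and $d_K$ is the distance to a set $K$.

A *pattern* is a list $S_1,\dots,S_N$ of subsets of $V$. A *rule* is a function $u=(u_1,\dots,u_N)$ with values in $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$ such that $u_i$ is $\mathcal B_{S_i}$-measurable. The space of rules in $L^p$ is $\mathcal X_p$.

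**Definition 1.1.** Let $\mathcal L$ consist of $\emptyset$, $V$ and all intersections of sets $S_i$. The *width* $w$ is the largest number of members of $\mathcal L$ none of which contains another.

A *cycle* consists of $m\ge3$ distinct points $v_1,\dots,v_m$ and of sets $S_{i_1},\dots,S_{i_m}$ with
$$S_{i_l}\cap\{v_1,\dots,v_m\}=\{v_l,v_{l+1}\}\qquad(v_{m+1}=v_1).$$
A pattern without cycles is *acyclic* ($\beta$-acyclic in the terminology of [10]).

Thus $w=1$ exactly for filtrations. If $N$ agents each have a private observation and share a public one, the pattern is acyclic and $w=N$. Every family of intervals of $\{1,\dots,m\}$ is acyclic. The initial and final intervals form only two chains, but they have $w=m$, because all singletons are intersections.

A *junction tree* for sets $T_1,\dots,T_m$ is a tree on $\{1,\dots,m\}$ in which $\{i: v\in T_i\}$ is connected or empty for each $v$.

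**LEMMA 1.1.** *If the pattern is acyclic, every nonempty subfamily of $\mathcal L$ has a junction tree.*

*Proof.* By the theorem of Brouwer and Kolen [4], a family without cycles on a nonempty ground set has a point $v$ such that the members containing $v$ form a chain. Deleting a point creates no cycle. So we can enumerate $V$ as $v_1,v_2,\dots$ in such a way that, for each $t$, the traces on $\{v_t,v_{t+1},\dots\}$ of the $S_i$ containing $v_t$ form a chain. The same holds for $\mathcal L$, since a member containing $v_t$ is $V$ or an intersection of such $S_i$.

We argue by induction on the number of sets plus the number of remaining points, the case of one set being trivial. If $T_i\subset T_j$ with $i\ne j$, take a tree for the sets other than $T_i$ and attach $i$ to $j$. Otherwise the first remaining point belongs to at most one set, and it can be deleted. ∎

Until the end of Section 3 the pattern is acyclic. For $T\in\mathcal L$, $T\neq\emptyset$, let $T_1,\dots,T_m$ be the maximal members of $\mathcal L$ strictly contained in $T$. We fix a junction tree for them, called *the tree of $T$*, and put $Z_e=T_i\cap T_j$ for each edge $e=\{i,j\}$. If $S\in\mathcal L$ and $S\subsetneq T$, the indices with $S\subset T_i$ form a nonempty subtree. Hence
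$$(1.1)\qquad \#\{i:S\subset T_i\}-\#\{e:S\subset Z_e\}=1.$$

**1.2. Gluing.** In the rest of this section each $\xi_v$ takes finitely many values, all with positive probability. For nonnegative $\mathcal B_{T_i}$-measurable functions $\lambda_i$ we set
$$\operatorname{gl}(\lambda_1,\dots,\lambda_m)=\frac{\prod_i\lambda_i}{\prod_e h_e},\qquad h_e=\max(E_{Z_e}\lambda_i,E_{Z_e}\lambda_j)\quad(e=\{i,j\}),$$
with the value $0$ where the denominator vanishes. The $\lambda_i$ are *consistent* if the two terms in each maximum are equal.

Root the tree at any vertex $i$, and let $e(l)$ be the edge leading from $l$ towards $i$. With $0/0=0$,
$$(1.2)\qquad \operatorname{gl}(\lambda_1,\dots,\lambda_m)=\lambda_i\prod_{l\ne i}\theta_l,\qquad \theta_l=\lambda_l/h_{e(l)},\qquad E_{Z_{e(l)}}\theta_l\le1 .$$

**LEMMA 1.2.** *The map $\operatorname{gl}$ is continuous. If the $\lambda_i$ are consistent, then $E_{T_i}\operatorname{gl}(\lambda_1,\dots,\lambda_m)=\lambda_i$ for every $i$.*

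*Proof.* Continuity is in doubt only at a sample point where some $h_e$ vanishes. There $\lambda_i=0$ for $i\in e$, and we use (1.2) with this root. The $\theta_l$ are bounded independently of the $\lambda_l$, the space being finite.

For the second assertion, take a leaf $l\ne i$. The coordinates in $T_l\setminus Z_{e(l)}$ occur in no other $T_j$. Integrating them out replaces $\theta_l$ by the indicator of $\{h_{e(l)}>0\}$. This indicator can be omitted, since the function at the neighbour of $l$ vanishes outside that set. We obtain the glued function of the smaller tree, and repeat. ∎

**1.3. Entropy along chains.** For a probability density $\nu$ put $D_S=E[\nu\log E_S\nu]$. If $Z\subset S$ and $\theta\ge0$ is $\mathcal B_S$-measurable with $E_Z\theta\le1$, then
$$(1.3)\qquad E[\nu\log\theta]\le D_S-D_Z .$$
Indeed, Jensen's inequality gives $E[\nu\log(\theta E_Z\nu/E_S\nu)]\le\log E[\theta E_Z\nu]\le0$.

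Define $J_\emptyset=0$ and, using the tree of $T$,
$$J_T=D_T-\sum_iD_{T_i}+\sum_eD_{Z_e}.$$
Then
$$(1.4)\qquad J_T\ge0,\qquad \sum_{S\in\mathcal L,\ S\subset T}J_S=D_T .$$
The inequality is (1.3) with $S=T$, $Z=\emptyset$ and $\theta=\operatorname{gl}(E_{T_1}\nu,\dots,E_{T_m}\nu)$. The identity follows from (1.1) by induction on $T$.

Throughout the paper the exponents are related by
$$1\le p<\infty,\qquad r=wp,\qquad \frac1p+\frac1q=1,\qquad \frac1r+\frac1s=1 .$$

**Definition 1.2.** For a nonnegative $\mathcal B_T$-measurable $\mu$, let
$$[\mu]_T=\sup_{\nu,\gamma}\ \exp\Big(E[\nu\log\mu]-D_T+\frac1p\sum_{S\in\gamma}J_S\Big).$$
Here $\nu$ ranges over probability densities, and $\gamma$ over chains, possibly empty, of members of $\mathcal L$ contained in $T$.

This quantity is monotone and positively homogeneous in $\mu$. Gluing may increase an $L^q$-norm without bound, but it does not increase $[\,\cdot\,]$.

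**PROPOSITION 1.1.** *There is a constant $C_0$, depending only on the pattern, such that*

(a) $[\mu]_T\le\|\mu\|_q$;

(b) $[\mu_1+\mu_2]_T\le C_0\max([\mu_1]_T,[\mu_2]_T)$;

(c) $[\operatorname{gl}(\lambda_1,\dots,\lambda_m)]_T\le\max_i[\lambda_i]_{T_i}$;

(d) $\|\mu\|_s\le[\mu]_V$.

*Proof.* Write $H_\gamma=\sum_{S\in\gamma}J_S$. In (a) and (d) we may suppose $\mu\not\equiv0$.

(a) We have $E[\nu\log\mu]\le D_T/q+\log\|\mu\|_q$. This is clear for $q=\infty$, and otherwise follows from (1.3) with $\theta=\mu^q/E\mu^q$. Moreover $H_\gamma\le D_T$ by (1.4).

(b) Condition $\nu$ on $\{\mu_1\ge\mu_2\}$ and on its complement, so that $\nu=\alpha_1\nu_1+\alpha_2\nu_2$ (a term with zero weight is omitted). Then
$$E[\nu\log(\mu_1+\mu_2)]\le\log2+\sum_l\alpha_lE[\nu_l\log\mu_l].$$
Convexity and the inequality $E_S\nu\ge\alpha_lE_S\nu_l$ give
$$0\le\sum_l\alpha_lD_S(\nu_l)-D_S(\nu)\le\log2 .$$
Now $D_T-H_\gamma/p$ is a linear combination of the $D_S$, with coefficients bounded in terms of the pattern. Its value at $\nu$ therefore differs from the weighted mean of its values at $\nu_1,\nu_2$ by a bounded amount. This proves (b).

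(c) The members of $\gamma'=\gamma\setminus\{T\}$ are all contained in one $T_i$. Use (1.2) with this root and apply (1.3) to each $\theta_l$:
$$E[\nu\log\operatorname{gl}]\le E[\nu\log\lambda_i]+\sum_{l\ne i}(D_{T_l}-D_{Z_{e(l)}})=E[\nu\log\lambda_i]+D_T-J_T-D_{T_i}.$$
Since $H_\gamma/p\le H_{\gamma'}/p+J_T$, assertion (c) follows.

(d) By Dilworth's theorem [7], $\mathcal L$ is a union of $w$ chains. By (1.4), for each $\nu$ one of them has $H_\gamma\ge D_V/w$. Hence
$$E[\nu\log\mu]-D_V/s\le\log[\mu]_V .$$
The left side equals $\log\|\mu\|_s$ for $\nu=\mu^s/E\mu^s$ or, if $s=\infty$, for $\nu$ concentrated where $\mu$ is largest. ∎

## 2. THE DISTANCE TO THE ADMISSIBLE RULES

**2.1. The main theorem.** A rule is *admissible* if it takes its values in $K$ a.s. The set of admissible rules is $\mathcal A$.

**THEOREM 2.1.** *Let the observations be independent and the pattern acyclic, of width $w$. Let $K\subset\mathbb R^n$ be a nonempty convex polyhedron or a nonempty finite set. There is a constant $C$, depending only on the pattern and on $K$, such that*
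$$(2.1)\qquad \inf_{v\in\mathcal A}\|u-v\|_p\le C\,\|d_K(u)\|_{wp}$$
*for all $1\le p<\infty$ and $u\in\mathcal X_{wp}$.*

Both sides of (2.1) are continuous on $\mathcal X_r$. The rules which depend on each $\xi_v$ only through a finite partition are dense in $\mathcal X_r$. It therefore suffices to work on the finite spaces of Section 1.2, with constants that do not depend on the law.

In both cases we bound the left side of (2.1) by an integral of the violation against a weight. The weight will be built from functions bounded in $L^q$ by a bounded number of sums and gluings, so that Proposition 1.1 controls it in $L^s$.

**2.2. Polyhedra.** Let $\mathcal I\subset\mathcal L$ be nonempty and contain every member of $\mathcal L$ included in one of its members. Consider families $\pi=(\pi^T)_{T\in\mathcal I}$, where $\pi^T$ is $\mathcal B_T$-measurable with values in $\mathbb R_+^{m_T}$, $m_T\geq0$. Given matrices $A_{S,T}$ of compatible sizes, put
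$$(\Lambda\pi)_S=\sum_{T\in\mathcal I,\ T\supset S}A_{S,T}\,E_S\pi^T\qquad(S\in\mathcal I).$$

**LEMMA 2.1.** *For every $\pi$ there is a family $\tilde\pi$ of the same kind with $\Lambda\tilde\pi=\Lambda\pi$ whose components satisfy*
$$E\tilde\pi^T_j\le E\pi^T_j,\qquad[\tilde\pi_j^T]_T\le C\sum_S\|(\Lambda\pi)_S\|_q .$$
*The constant depends only on the pattern and on the matrices.*

*Proof.* Let $B$ be a matrix, and let finitely many vectors $y_\alpha$ generate the cone $\{y\ge0:By=0\}$. Every $z\ge0$ can be written
$$(2.2)\qquad z=z^0+\sum_\alpha\lambda_\alpha y_\alpha,\qquad z^0\ge0,\quad\lambda_\alpha\ge0,\quad|z^0|\le C_B|Bz| .$$
To see this, subtract vectors of the cone, reducing the support each time, until the support carries no nonzero vector of the cone. On each face of the orthant with this property, the inequality holds by compactness.

We use induction on $|\mathcal I|$. Put $g=\Lambda\pi$ and let $T$ be maximal in $\mathcal I$, so that $g_T=A_{T,T}\pi^T$. Applying (2.2) to each value of $\pi^T$ gives a $\mathcal B_T$-measurable decomposition
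$$\pi^T=\pi^0+\sum_\alpha\lambda_\alpha y_\alpha,\qquad|\pi^0|\le C|g_T|,\qquad A_{T,T}y_\alpha=0 .$$
If $T=\emptyset$, take $\tilde\pi^T=\pi^0$ and use Proposition 1.1(a).

Otherwise we form a system on $\mathcal I\setminus\{T\}$. Append to $\pi^{T_i}$ the components $\lambda_{\alpha,i}=E_{T_i}\lambda_\alpha$. For each $S\subsetneq T$ choose $i(S)$ with $S\subset T_{i(S)}$, and replace the term $A_{S,T}E_S\pi^T$ by
$$\sum_\alpha A_{S,T}\,y_\alpha\,E_S\lambda_{\alpha,i(S)} .$$
The value of these rows becomes $g_S-A_{S,T}E_S\pi^0$. For each $\alpha$ and each edge $e=\{i,j\}$, add at $Z_e$ the row
$$E_{Z_e}\lambda_{\alpha,i}-E_{Z_e}\lambda_{\alpha,j},$$
whose value is zero. The new matrices depend only on the old ones and on the pattern. The new values have $L^q$-norms at most $C\sum_S\|g_S\|_q$.

The induction hypothesis gives $\tilde\pi^{S}$ for $S\ne T$, together with functions $\tilde\lambda_{\alpha,i}$. The latter are consistent because of the added rows. Set
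$$\tilde\lambda_\alpha=\operatorname{gl}(\tilde\lambda_{\alpha,1},\dots,\tilde\lambda_{\alpha,m}),\qquad\tilde\pi^T=\pi^0+\sum_\alpha\tilde\lambda_\alpha y_\alpha .$$
By Lemma 1.2, $E_{T_i}\tilde\lambda_\alpha=\tilde\lambda_{\alpha,i}$. Hence $\Lambda\tilde\pi=g$ and $E\tilde\lambda_\alpha\le E\lambda_\alpha$. The bound on $[\tilde\pi_j^T]_T$ follows from Proposition 1.1(a)–(c). ∎

*Proof of Theorem 2.1 for a polyhedron.* Write $K=\{x:Ax\le b\}$ with $Ax=\sum_iA_ix_i$. Let $v$ be an admissible rule nearest to $u$ in $L^p$. There is a $g$ with $\|g\|_q\le1$ such that $E\langle g,u-v\rangle=\|u-v\|_p$ and $v$ maximizes $E\langle g,\cdot\rangle$ on $\mathcal A$. Finite-dimensional linear programming duality provides $\pi\ge0$ with
$$A_i^{\top}E_{S_i}\pi=E_{S_i}g_i\quad(i=1,\dots,N),\qquad\langle b,E\pi\rangle=E\langle g,v\rangle .$$
Apply Lemma 2.1 to the first group of equations, with $\mathcal I=\mathcal L$, $\pi^V=\pi$ and no other components. By Proposition 1.1(d), we get a solution $\tilde\pi\ge0$ of these equations with $\|\tilde\pi\|_s\le C$.

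The vector $c=E\pi-E\tilde\pi$ is nonnegative and $A^\top c=0$. Since $K\ne\emptyset$, it follows that $\langle b,c\rangle\ge0$. Therefore
$$\|u-v\|_p=E\langle g,u\rangle-\langle b,E\pi\rangle\le E\langle\tilde\pi,Au-b\rangle\le C\|(Au-b)^+\|_r\le C'\|d_K(u)\|_r .\qquad∎$$

**2.3. Finite sets.** Let $K_i$ be the projection of $K$ on $\mathbb R^{n_i}$. Duality is no longer available, and a fixed point argument takes its place.

**PROPOSITION 2.1.** *Let $K$ be finite and nonempty. For every rule $u$ with values in $K_1\times\dots\times K_N$ there is $v\in\mathcal A$ with*
$$P(u\ne v)\le C\,P(u\notin K)^{1/w}.$$

This implies (2.1). Given any $u$, round each $u_i$ to a nearest point of $K_i$. The resulting rule $\bar u$ satisfies $|u-\bar u|\le d_K(u)$. Moreover, $\bar u\notin K$ forces $d_K(u)\ge c$ for some $c>0$ depending only on $K$. Apply the proposition to $\bar u$ and use Markov's inequality.

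*Proof. Step 1: induced constraints.* We construct a finite list of *variables*, each *located* at a member of $\mathcal L$, and a finite list of *clauses*. A clause is a forbidden assignment of values to some of the variables. An assignment *matches* a clause if it extends it. Each clause is placed in one list $\mathcal C_T$, and involves only variables located at subsets of $T$.

Initially the variables are $x_i\in K_i$, located at $S_i$, and $\mathcal C_V$ consists of the points of $\prod K_i\setminus K$. We treat the members of $\mathcal L$ one at a time, each before its proper subsets. Nothing is done at $\emptyset$.

When $T\ne\emptyset$ is treated, consider the assignments $a$ of all existing variables located at proper subsets of $T$. Call $a$ a *dead end of $T$* if each of its extensions to the variables located at $T$ matches a clause of $\mathcal C_T$. For every dead end $a$ we create:

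- for each edge $e$ of the tree of $T$, a variable $\tau(a,e)$, called a *switch*, located at $Z_e$, whose two possible values are the ends of $e$;
- for each vertex $i$, a clause $(a,i)\in\mathcal C_{T_i}$. It consists of the values given by $a$ to the variables located at subsets of $T_i$, together with $\tau(a,e)=i$ for all edges $e$ containing $i$.

After $T$ has been treated, no further variable is located at $T$ and no clause is added to $\mathcal C_T$. The construction depends only on the pattern and on $K$. It has two properties.

(i) *An assignment extending a dead end $a$ matches some $(a,i)$, whatever the values of the $\tau(a,e)$.* Indeed, orient each edge towards the value of its switch and take a sink $i$ of the oriented tree.

(ii) *Some assignment of all the variables matches no clause.* Start from a point of $K$. When $T$ is treated, the current assignment matches no clause of $\mathcal C_T$. It therefore differs from each dead end $a$ in a variable located at a subset of some $T_i$. Let all the switches $\tau(a,e)$ point towards this $i$. Then no clause $(a,l)$ is matched.

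*Step 2: repair.* Suppose that every switch located at $Z$ is given a $\mathcal B_Z$-measurable value, for each $Z$. Together with $u$, this defines a random assignment $\hat u$.

We define $\hat v$ by going up through $\mathcal L$. At $T$, keep the values of $\hat u$ if, with the values of $\hat v$ already chosen, they match no clause of $\mathcal C_T$. Otherwise take the first values, in a fixed order, which match none. Such values exist for $T=\emptyset$ by (ii). They exist for $T\neq\emptyset$ because, by (i), the values already chosen do not extend a dead end.

The choice at $T$ is $\mathcal B_T$-measurable. The decisions $v$ contained in $\hat v$ thus form an admissible rule. Since $\hat v=\hat u$ wherever $\hat u$ matches no clause,
$$(2.3)\qquad P(u\ne v)\le\sum_cP(\hat u\text{ matches }c).$$

*Step 3: random switches and weights.* Enlarge the probability space by making the switches independent fair choices, independent of $\xi$. Expectations now refer to this product law. Let $M_c$ be the event that $u$ and the switches match $c$.

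For $S\subset T$, let $\mathcal F_S^T$ be generated by $\xi_S$ and by the switches which are located at subsets of $S$ and were created before $T$ was treated. The tree of $T$ is a junction tree for the sets of coordinates generating the $\mathcal F^T_{T_i}$, and their intersections along edges generate the $\mathcal F^T_{Z_e}$. So Section 1.2 applies to these $\sigma$-fields.

Let $\tau=\tau(a,e)$ be created at $T$, with $e=\{i,j\}$, $i<j$. Choose an $\mathcal F^T_{Z_e}$-measurable function $\sigma_\tau$ with values in $[0,1]$, and put
$$\kappa_\tau=2\sigma_\tau\ \text{ on }\{\tau=i\},\qquad\kappa_\tau=2(1-\sigma_\tau)\ \text{ on }\{\tau=j\}.$$
The product $\kappa=\prod_\tau\kappa_\tau$ is the density of the law obtained by drawing the switches in order of creation, with conditional probabilities $\sigma_\tau$.

This drawing can be done with one independent uniform variable per switch. When these uniform variables are fixed, a switch located at $Z$ becomes a function of $\xi_Z$. Averaging (2.3), we find $v\in\mathcal A$ with
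$$(2.4)\qquad P(u\ne v)\le\sum_cE[\kappa1_{M_c}].$$

Let $\kappa^T$ be the product of the $\kappa_\tau$ over the switches generating $\mathcal F_T^T$, and $\kappa_0^T$ the product over those located exactly at $T$. Summing out the switches which do not occur in $\mathcal F^T_T$, in reverse order of creation, gives $E[\kappa\,|\,\mathcal F^T_T]=\kappa^T$.

Going up through $\mathcal L$, define for the dead ends $a$ of $T$ and for $c\in\mathcal C_T$
$$(2.5)\qquad\lambda_{a,i}=E[\pi_{(a,i)}\,|\,\mathcal F^T_{T_i}],\qquad\lambda_a=\operatorname{gl}(\lambda_{a,1},\dots,\lambda_{a,m}),\qquad\pi_c=1_{M_c}\Big(\kappa^T+\kappa_0^T\sum_a\lambda_a\Big).$$
The sum is empty for $T=\emptyset$. Each $\pi_c$ is $\mathcal F^T_T$-measurable and, by Lemma 1.2, depends continuously on $\sigma=(\sigma_\tau)$. We shall use two facts about supports.

(iii) *$\lambda_a$ vanishes unless the assignment extends $a$.* Indeed, $\lambda_{a,i}$ vanishes unless the assignment agrees with $a$ on those variables of $a$ which are located at subsets of $T_i$.

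(iv) *If $c\in\mathcal C_T$ and $\tau$ is one of the switches generating $\mathcal F^T_T$, then $\pi_c=0$ on $\{\kappa_\tau=0\}$.* This is clear if $\tau$ is located at $T$. Otherwise $\kappa_\tau$ is $\mathcal F^T_{T_i}$-measurable for some $i$. By induction $\pi_{(a,i)}$ vanishes on $\{\kappa_\tau=0\}$, and so do $\lambda_{a,i}$, $\lambda_a$ and $\kappa^T$.

*Step 4: choice of $\sigma$.* For $\tau=\tau(a,e)$ as above, put
$$F_\tau^+=E[\pi_{(a,i)}\,|\,\mathcal F^T_{Z_e}],\qquad F_\tau^-=E[\pi_{(a,j)}\,|\,\mathcal F^T_{Z_e}].$$
The clause $(a,i)$ requires $\tau=i$. By (iv), applied at $T_i$, we have $F_\tau^+=0$ where $\sigma_\tau=0$. Likewise $F_\tau^-=0$ where $\sigma_\tau=1$.

The families $\sigma$ form a finite-dimensional cube. By Brouwer's theorem, the map
$$\sigma_\tau\mapsto\min\{1,\max\{0,\sigma_\tau-F_\tau^++F_\tau^-\}\}$$
has a fixed point. At this point $F^+_\tau=F^-_\tau$ wherever $0<\sigma_\tau<1$. Where $\sigma_\tau=0$ we have $0\le F^-_\tau\le F^+_\tau=0$, and the case $\sigma_\tau=1$ is symmetric. For this $\sigma$, the functions $\lambda_{a,1},\dots,\lambda_{a,m}$ are therefore consistent for every dead end $a$. In particular,
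$$(2.6)\qquad E\lambda_a=E\pi_{(a,i)}\quad\text{for all }i.$$

*Step 5: conclusion.* Let $W_T=\sum_{c\in\mathcal C_T}E\pi_c$. The function $\lambda_a$ does not depend on the switches located at $T$, so $E[\kappa_0^T\lambda_a]=E\lambda_a$. By (iii) and the definition of a dead end, the events $M_c$, $c\in\mathcal C_T$, cover its support. Hence
$$W_T\ge\sum_{c\in\mathcal C_T}E[\kappa1_{M_c}]+\sum_aE\lambda_a .$$
For $S\ne V$, every clause in $\mathcal C_S$ is of the form $(a,i)$. Thus (2.6) gives $W_S\le\sum_{T\supsetneq S}W_T$. Together with (2.4), this yields
$$P(u\ne v)\le\sum_TW_T\le CW_V .$$

It remains to bound $W_V$. Take $p=1$ in Definition 1.2. We claim that $[\pi_c(\cdot,\omega)]_T\le C$ for all $c\in\mathcal C_T$ and every configuration $\omega$ of the switches.

Let $M$ be the number of switches, and argue upwards through $\mathcal L$. Each section $\lambda_{a,i}(\cdot,\omega)$ is an average of at most $2^M$ sections of $\pi_{(a,i)}$. Also, for $i\in e$,
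$$E[\lambda_{a,i}\,|\,\mathcal F^T_{Z_e}](\cdot,\omega)\ge2^{-M}E_{Z_e}[\lambda_{a,i}(\cdot,\omega)].$$
Consequently, with gluing now taken in the original space,
$$\lambda_a(\cdot,\omega)\le2^{Mm}\operatorname{gl}\big(\lambda_{a,1}(\cdot,\omega),\dots,\lambda_{a,m}(\cdot,\omega)\big).$$
Since $\pi_c\le2^M(1+\sum_a\lambda_a)$, the claim follows from Proposition 1.1(a)–(c).

For $c\in\mathcal C_V$, the function $\pi_c$ vanishes on $\{u\in K\}$. By Proposition 1.1(d), its sections are bounded in the space dual to $L^w$. Hölder's inequality gives $W_V\le C\,P(u\notin K)^{1/w}$. This proves the proposition and Theorem 2.1. ∎

**Remarks.** 1. Independence of the observations is needed only when two or more functions are glued. For a filtration every tree has a single vertex, so Theorem 2.1 holds with $w=1$ for an arbitrary law.

2. Let the law $P$ have a positive density $\varphi$ with respect to a product law $P_0$. Suppose that $\varphi\in L^{\alpha/(\alpha-1)}(P_0)$ and $1/\varphi\in L^{\beta/(\beta-1)}(P)$, with $1\le\alpha,\beta<\infty$. Two applications of Hölder's inequality give (2.1) under $P$, with $\alpha\beta wp$ in place of $wp$ and a constant depending on these norms. This covers all nondegenerate Gaussian laws. There is no loss in the exponent when $\varphi$ and $1/\varphi$ are bounded.

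## 3. LIPSCHITZ EXTENSION AND NECESSARY CONDITIONS FOR OPTIMALITY

In this section the observations are independent, with arbitrary laws, and the pattern is acyclic.

**3.1. Comparison of optimal values.** For a bounded $K$ and a constant $k\ge1$, let
$$\Delta_K(k)=\sup_f\Big(\inf_{\mathcal A}I_f-\inf_{\mathcal X_1}I_{f_{K,k}}\Big)\ge0 .$$
The supremum is over the measurable integrands which have Lipschitz constant $1$ on $K$ and for which $I_f$ is finite on $\mathcal A$.

**THEOREM 3.1.** *Let $K$ be a nonempty polytope or finite set. If $w=1$, then $\Delta_K(k)=0$ for large $k$. If $w\ge2$, then*
$$\Delta_K(k)\le Ck^{-1/(w-1)}\qquad(k\ge2).$$

*Proof.* Truncating the coordinates of $u$ to a fixed box containing $K$ gives a rule and does not increase $f_{K,k}(\xi,u)$. So we may suppose that $d_K(u)$ is bounded by a constant depending on $K$. Put $t=Ed_K(u)$. By Theorem 2.1, the $L^1$-distance from $u$ to $\mathcal A$ is at most $Ct^{1/w}$.

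The function $f_{K,1}$ has Lipschitz constant $1$, equals $f$ on $K$, and satisfies $f_{K,k}\ge f_{K,1}+(k-1)d_K$. Hence
$$I_{f_{K,k}}(u)\ge\inf_{\mathcal A}I_f-Ct^{1/w}+(k-1)t .$$
Minimize the right side over $t\ge0$. ∎

**3.2. The stochastic program and its data.**

A. *The constraints.* We now allow
$$\Gamma(\xi)=\{x\in\mathbb R^n:(G_1(\xi,x),\dots,G_N(\xi,x))\in K\},$$
where $K$ is a nonempty polyhedron or finite set, and the $G_i$ are vector-valued Borel maps. For some constant $\ell$ we assume the following.

(G1) $G_i$ depends only on $\xi_{S_i}$, on $x_i$, and on those $x_j$ with $j<i$ and $S_j\subset S_i$. The map $G(\xi,\cdot)$ has Lipschitz constant $\ell$, and $G(\cdot,0)\in L^r$.

(G2) If $y\in K$ and $G_j(\xi,x)=y_j$ for all $j<i$, then the equation $G_i=y_i$ can be satisfied by changing $x_i$ by at most $\ell|G_i(\xi,x)-y_i|$.

The choice $G(\xi,x)=x$ gives $\Gamma=K$. The choice $G_i=|x_i-a_i(\xi_{S_i})|$, with $a_i\in L^r$ and $K\subset\mathbb R_+^N$, gives random sets which are in general nonconvex. In the rest of this section $\mathcal A$ is the set of $u\in\mathcal X_p$ with $u(\xi)\in\Gamma(\xi)$ a.s.

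B. *The objective function.* The integrand $f$ is measurable, $I_f$ is finite on $\mathcal A$, and for some positive $k\in L^q$,
$$|f(\xi,x)-f(\xi,y)|\le k(\xi)|x-y|\qquad(x,y\in\Gamma(\xi)).$$
Put $\bar f=f$ on $\Gamma$ and $\bar f=+\infty$ elsewhere. As in [14], $\bar f^{\,\square}$ is the directional derivative whose epigraph is Clarke's tangent cone to the epigraph of $\bar f$. The generalized gradient $\partial\bar f$ is the set of its linear minorants.

**PROPOSITION 3.1.** *Under (G1) and (G2), every $u\in\mathcal X_r$ satisfies*
$$\inf_{v\in\mathcal A}\|u-v\|_p\le C\|d_\Gamma(u)\|_r,$$
*where $C$ depends only on the pattern, $K$ and $\ell$.*

*Proof.* By (G1), $y=G(\xi,u)$ is a rule in $L^r$ and $d_K(y)\le\ell\,d_\Gamma(u)$. Let $y'$ be any $K$-valued rule in $L^p$. Choose successively $v_i$ as a point nearest to $u_i$ among the solutions of $G_i(\xi,v_1,\dots,v_{i-1},\cdot)=y_i'$. By (G2) this closed set is a.s. nonempty, and by (G1) the choice can be made $\mathcal B_{S_i}$-measurable [18]. Moreover,
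$$|v_i-u_i|\le\ell|y_i-y_i'|+\ell^2\sum_{j<i}|v_j-u_j| .$$
Thus $|u-v|\le C|y-y'|$ and $v\in\mathcal A$. Apply Theorem 2.1 to $y$. ∎

**3.3. Price systems.** A *price system* at $u_0\in\mathcal A$ is an integrable $\rho=(\rho_1,\dots,\rho_N)$ such that
$$\rho(\xi)\in\partial\bar f(\xi,u_0(\xi))\ \text{ a.s.},\qquad E_{S_i}\rho_i=0\quad(i=1,\dots,N).$$

**THEOREM 3.2.** *Under the assumptions of Section 3.2, let $u_0\in\mathcal A\cap L^{wp}$ be a local minimizer of $I_f$ on $\mathcal A$ for the $L^p$-norm. Then there is a price system $\rho$ at $u_0$ with*
$$\|\rho\|_s\le C\|k\|_q,\qquad\frac1s=1-\frac1{wp}.$$
*The constant depends only on the pattern, $K$ and $\ell$.*

*Proof.* Let $g=f_{\Gamma,2k}$. It has Lipschitz constant $2k$ and equals $f$ on $\Gamma$. For $u\in\mathcal X_r$, Proposition 3.1 gives $v\in\mathcal A$ with $\|u-v\|_p\le2C\|d_\Gamma(u)\|_r$. If $u$ is close to $u_0$ in $L^r$, then $v$ is close to $u_0$ in $L^p$, and so
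$$(3.1)\qquad I_g(u_0)\le I_g(v)\le I_g(u)+c\,\|d_\Gamma(u)\|_r,\qquad c=4C\|k\|_q .$$

Let $g^\circ(\xi;\cdot)$ and $d^\circ(\xi;\cdot)$ be Clarke's directional derivatives of $g(\xi,\cdot)$ and $d_{\Gamma(\xi)}$ at $u_0(\xi)$. The second is nonnegative, and vanishes exactly on Clarke's tangent cone $\mathcal T(\xi)$ to $\Gamma(\xi)$ at $u_0(\xi)$ [6]. These objects are measurable ([14], Proposition 1.1 and Theorem 1.2). The functional
$$\Theta(h)=E\,g^\circ(\xi;h)+c\,\|d^\circ(\xi;h)\|_r$$
is sublinear on $L^r$ and at most $(2\|k\|_q+c)\|h\|_r$. Putting $u=u_0+th$ in (3.1), dividing by $t\downarrow0$ and using Fatou's lemma, we see that $\Theta\ge0$ on $\mathcal X_r$.

By the Hahn–Banach theorem, some linear minorant of $\Theta$ vanishes on $\mathcal X_r$. As $r<\infty$, it is represented by some $\rho\in L^s$. This $\rho$ has the stated norm, and $E_{S_i}\rho_i=0$ for all $i$.

Test the inequality $E\langle\rho,h\rangle\le\Theta(h)$ on bounded measurable selections of $\mathcal T$ multiplied by indicators. Using a countable dense family of selections, we obtain, a.s.,
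$$\langle\rho(\xi),h\rangle\le g^\circ(\xi;h)\quad\text{for all }h\in\mathcal T(\xi).$$
Since $2k$ strictly exceeds the Lipschitz constant of $f$ on $\Gamma$, we have $\partial g\subset\partial\bar f$ at points of $\Gamma$ ([13], Theorem 2; [14], Theorem 1.3(b)). Hence $g^\circ\le\bar f^{\,\square}$.

Finally, $f(\xi,\cdot)$ is continuous on $\Gamma(\xi)$. By the sequential definition of tangent directions, a direction tangent to the epigraph of $\bar f$ therefore projects into $\mathcal T(\xi)$. So $\bar f^{\,\square}=+\infty$ outside $\mathcal T(\xi)$, and $\rho(\xi)\in\partial\bar f(\xi,u_0(\xi))$. ∎

For a filtration $s=q$, which is the order of integrability sought in [14]. By Remark 1 of Section 2, the law may then be arbitrary.

## 4. OPTIMALITY OF THE EXPONENTS AND NECESSITY OF ACYCLICITY

We return to fixed constraints $\Gamma=K$. The pattern is now arbitrary.

**THEOREM 4.1.** *Let the observations be independent and nonatomic.*

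(a) *Suppose that $w\ge2$. There are a polytope $K$ and a finite set $K$ for each of which (2.1) fails whenever $wp$ is replaced by a smaller exponent, and $\Delta_K(k)\ge ck^{-1/(w-1)}$ for large $k$, with $c>0$.*

(b) *For the polytope in* (a), *the estimate of Theorem 3.2 fails whenever $s$ is replaced by a larger exponent. If some observation belongs to every $S_i$, there is a single problem with $k\in L^q$ and an optimal rule that has no price system in any $L^t$, $t>s$.*

(c) *Suppose that the pattern has a cycle. There are a polytope $K$ and a finite set $K$ for each of which (2.1) fails with every finite exponent in place of $wp$, and $k^\alpha\Delta_K(k)\to\infty$ for every $\alpha>0$. There is also a linear problem over a polytope, with bounded costs, that has an optimal rule without any price system.*

*Proof.* We begin with a common construction. Let $R_1,\dots,R_m$ be intersections of sets $S_i$. Give decision $i$ a coordinate $x_{i,l}$ for each $l$ with $R_l\subset S_i$. Decisions left without a coordinate are fixed at zero. Let $K$ be defined by
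$$x_{i,l}=y_l\ \text{ for all such }i,\qquad y\in[0,1]^m,\qquad\sum_ly_l\le m-1,$$
or let $K$ be the set of $0$–$1$ points of this polytope. Independence gives $\mathcal B_S\cap\mathcal B_{S'}=\mathcal B_{S\cap S'}$, so $y_l$ is $\mathcal B_{R_l}$-measurable in every admissible rule.

Take events $F_l\in\mathcal B_{R_l}$ and put $F=\bigcap F_l$. Let $u$ be the rule $x_{i,l}=1_{F_l}$, and let
$$f(\xi,x)=\sum_l1_{F_l}(1-y_l).$$
This integrand has Lipschitz modulus $k_0=\sqrt m\,1_{\bigcup F_l}$ on $K$. Let $x(\xi)\in K$ be obtained from $u(\xi)$ by setting $y_1=0$ on $F$. Then
$$(4.1)\qquad f(\xi,x(\xi))=1_F,\qquad d_K(u)\le|x-u|\le C1_F,\qquad I_{f_{K,k}}(u)\le(1+Ck)P(F).$$

For $v\in\mathcal A$ we have $1_F\le f(\xi,v)\le k_0|u-v|$. The $l$-th term of $f(\xi,v)$ is nonnegative and $\mathcal B_{R_l}$-measurable. Hence, if $\mu\ge0$ and $E_{R_l}\mu\le1$ for all $l$,
$$(4.2)\qquad E[\mu1_F]\le I_f(v)\le\|k_0\|_q\|u-v\|_p .$$

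(a) Let $m=w$ and let the $R_l$ be pairwise incomparable. From each $\xi_v$ extract independent uniform variables $U_{v,1},\dots,U_{v,w}$ on $\mathbb R/\mathbb Z$. For $0<\varepsilon\le1/2$ put
$$F_l=\Big\{\sum_{v\in R_l}U_{v,l}\in[0,\varepsilon)\Big\}.$$
For $j\neq l$, the set $R_j$ has a point outside $R_l$. So, given $\mathcal B_{R_l}$, the events $F_j$ with $j\ne l$ are independent and have probability $\varepsilon$. Thus $P(F)=\varepsilon^w$, and $\mu=\varepsilon^{1-w}1_F$ satisfies $E_{R_l}\mu=1_{F_l}$.

By (4.2), $I_f(v)\ge\varepsilon$ and $\|u-v\|_p\ge c\varepsilon^{1/p}$ for all $v\in\mathcal A$. On the other hand, $\|d_K(u)\|_t\le C\varepsilon^{w/t}$. This excludes every $t<wp$. Applying (4.1) to $f/\sqrt w$ gives
$$\Delta_K(k)\ge\varepsilon/\sqrt w-(1+Ck)\varepsilon^w .$$
Take for $\varepsilon$ a small multiple of $k^{-1/(w-1)}$.

(b) The constant rule $u_0$ with $y=(0,1,\dots,1)$ has cost $\varepsilon$, so it is optimal. As $\bar f$ is convex, a price system at $u_0$ satisfies
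$$\varepsilon^w=Ef(\xi,x(\xi))\ge\varepsilon+E\langle\rho,x-u_0\rangle=\varepsilon+E\langle\rho,x-u\rangle .$$
Hence $E[|\rho|1_F]\ge c\varepsilon$, and $\|\rho\|_t\ge c\varepsilon^{1-w(1-1/t)}$. For the positive modulus $k=k_0+\varepsilon$ we have $\|k\|_q\le C\varepsilon^{1/q}$, and therefore
$$\|\rho\|_t/\|k\|_q\ge c\,\varepsilon^{1/p-w(1-1/t)} .$$
The exponent is negative when $t>s$.

If some observation is common to all, extract from it a further uniform variable $\eta\in(0,1)$, independent of the $U_{v,l}$. Put $\varepsilon=e^{-1/\eta}$ and multiply $f$ and $k$ by $\varepsilon^{-1/q}$. Then $k\in L^q$. Rules may be multiplied by bounded functions of $\eta$, so the preceding argument holds conditionally on $\eta$. It shows that $u_0$ is optimal and that, for finite $t>s$,
$$E[|\rho|^t\,|\,\eta]\ge c\,\varepsilon^{t(1/p-w(1-1/t))}.$$
The right side has infinite mean.

(c) Let $R_l=S_{i_l}$ and $v_1,\dots,v_m$ form a cycle, and fix an integer $d\geq1$. Extract from $\xi_{v_l}$ a uniform vector $z_l\in[-1,1]^d$. With $z_{m+1}=-z_1$, put
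$$\phi_l=\cos(\pi/m)|z_l|^2-\langle z_l,z_{l+1}\rangle,\qquad Q=\sum_{l=1}^m\phi_l .$$
Each $\phi_l$ is $\mathcal B_{R_l}$-measurable. The eigenvalues of the form $Q$ are $\cos(\pi/m)-\cos((2j+1)\pi/m)$, $0\le j<m$, each repeated $d$ times. So $Q\ge0$, and its kernel consists of the vectors
$$z_l=a\cos(l\pi/m)+b\sin(l\pi/m),\qquad a,b\in\mathbb R^d .$$
Its rank is $(m-2)d\ge d$, whence $P(Q<t)\le C_dt^{d/2}$.

Let $\mu^0$ be the law of this kernel vector when $(a,b)$ is uniform on $[-1/4,1/4]^{2d}$. The map $(a,b)\mapsto(z_l,z_{l+1})$ is invertible. Under $\mu^0$ this pair therefore has a bounded density $g_l$ with respect to the uniform law.

For $0<\delta<1/2$, convolve $\mu^0$ with the uniform law on $[-\delta,\delta]^{md}$, and regard the resulting density $\mu^\delta$ as a function of $\xi$. The set $R_l$ contains no point of the cycle other than $v_l$ and $v_{l+1}$. Hence $E_{R_l}\mu^\delta\le\|g_l\|_\infty$, and $E_{R_l}\mu^\delta\to g_l$ in $L^1$ as $\delta\to0$.

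For $0<t<1$, cover the range of $(\phi_1,\dots,\phi_m)$ by at most $C_dt^{-m}$ open cubes of side $t$. One of them, $\prod I_l$, has $\mu^0$-probability at least $c_dt^m$. Put $F_l=\{\phi_l\in I_l\}$. The cube contains a point whose coordinates sum to zero, so $Q<mt$ on $F$, and $P(F)\le C_dt^{d/2}$.

Since $F$ is open in the variables $z$, we have $E[\mu^\delta1_F]\ge c_dt^m/2$ for small $\delta$. Applying (4.2) to a fixed multiple of $\mu^\delta$, we obtain
$$\inf_{\mathcal A}I_f\ge c_d't^m,\qquad\inf_{v\in\mathcal A}\|u-v\|_1\ge c_d't^m .$$
By (4.1), $\|d_K(u)\|_\beta\le C_dt^{d/(2\beta)}$. As $d$ is arbitrary and $K$ does not depend on it, no finite exponent $\beta$ works. Taking $d>4m$ and $t=k^{-4/d}$ in (4.1) gives $\Delta_K(k)\ge c_d''k^{-4m/d}$ for large $k$. This proves the assertion on $\Delta_K$.

For the last assertion take $d=1$, give decision $i_l$ one coordinate $x_l$, and minimize $E\sum_lg_lx_l$ under the constraint
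$$x\in[-3,3]^m,\qquad\sum_lx_l\ge0 .$$
Every admissible $v$ has cost $\lim_{\delta\to0}E[\mu^\delta\sum_lv_l]\ge0$. The rule $(\phi_l)$ is admissible and has cost $\int Q\,d\mu^0=0$, so it is optimal. It lies a.s. in the interior of the constraint. A price system would thus have components $g_l$, but $E_{R_l}g_l=g_l\not\equiv0$. ∎

**Remark.** For nonatomic observations and $w\ge2$, the polyhedron in Theorem 3.2 cannot be replaced by an arbitrary convex body. Let $S_1,S_2$ be incomparable. Let $z_1,z_2$ be uniform on $[-1,1]$, extracted from observations in $S_1\setminus S_2$ and $S_2\setminus S_1$. Decision $i$ is $(x_i,y_i)\in[-3,3]^2$, and the problem is to
$$\text{minimize }E\sum_{i=1}^2(y_i-4z_ix_i)\quad\text{subject to }(x_1+x_2)^2\le y_1+y_2 .$$
By conditioning, we may suppose that decision $i$ is a function of $z_i$. Averaging the constraint over small squares shows that it also holds at $z_1=z_2=t$, for every common Lebesgue point $t$. There $y_1+y_2-4t(x_1+x_2)\ge-4t^2$, so the cost is at least $-4Ez_1^2$.

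This value is attained by $x_i=z_i$, $y_i=2z_i^2$. That rule is a.s. interior to the constraint, and the derivative of the cost in $y_1$ is $1$. It therefore has no price system.
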